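\documentclass[3p,times]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\n}{\mathbf{n}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\two}{\mathbf{2}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Fp}{\mathbb{F}_p}
\newcommand{\Sing}{\operatorname{Sing}}
\newcommand{\GapL}{\mathrm{GapL}}
\newcommand{\CeL}{\mathrm{C}_{=}\mathrm{L}}
\newcommand{\ModL}{\mathrm{Mod}_p\mathrm{L}}

\begin{document}

\begin{frontmatter}

\title{Invertibility Sequences of Multilevel Banded Toeplitz Matrices:\\ Characterization over the Integers and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The invertibility sequence of a family of banded Toeplitz matrices records the sizes at which the matrix is invertible. We determine all such sequences for multilevel banded Toeplitz matrices with scalar integer entries, when any number of levels is allowed. A set of positive integers is the set of singular sizes of such a family if and only if, written in unary, it belongs to the logspace counting class $\CeL$. For example, one fixed family is singular exactly at the prime sizes, and for another the invertibility problem with the size in binary is PSPACE-complete. Over $\Fp$ the corresponding class is $\ModL$, for boxes with one side fixed and up to finitely many sizes. For integer entries, it is undecidable whether a three-level family is invertible on all boxes, and whether a four-level family is invertible on all cubes. For every prime $p$, it is undecidable whether a three-dimensional null-boundary linear cellular automaton over $\Fp$ is reversible on some box with all sides at least three.
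\end{abstract}

\begin{keyword}
multilevel banded Toeplitz matrix \sep invertibility sequence \sep linear cellular automaton \sep computational complexity \sep undecidability
\end{keyword}

\end{frontmatter}

\section{Introduction and preliminaries}

A $d$-level banded Toeplitz matrix is given by a Laurent polynomial $f=\sum_s f_sx^s$ in $x=(x_1,\dots,x_d)$, called its \emph{symbol}, and a size $\n=(n_1,\dots,n_d)$:
\begin{equation}
T_{\n}(f)=\bigl[f_{q-q'}\bigr]_{q,q'\in[\n]},\qquad [\n]=\prod_{i=1}^d\{0,\dots,n_i-1\}.
\end{equation}
The coefficients $f_s$ are scalars throughout. We write $T_n(f)$ when the box $[\n]$ is a cube of side $n$. These matrices are the constant-coefficient difference operators with zero boundary values. Over $\Fp$ they are the transition matrices of $d$-dimensional null-boundary linear cellular automata, and such an automaton is reversible on a box exactly when its matrix is invertible. In both settings one wants to know at which sizes this happens.

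For one level much is known. Wang and Wang \cite{WW} reduce invertibility at bandwidth $2k+1$ to that of a $k\times k$ matrix, and obtain the first $n$ terms of the invertibility sequence in $5k^2n/2+kn$ operations. Over $\Fp$ the sequence is periodic \cite{Du,WWp}. Over $\Z$ the determinants satisfy a linear recurrence \cite{BG}, so the sequence is eventually periodic by the Skolem--Mahler--Lech theorem. Computing the whole sequence then reduces to finding the zeros of a recurrence, for which an algorithm has recently been announced \cite{JH}. For several levels, Chang, Su, Ak{\i}n and \c{S}ah \cite{CSAS} give a reversibility criterion for neighborhoods whose matrix is a Kronecker sum of one-level matrices. On the infinite lattice, reversibility is undecidable for general two-dimensional automata \cite{Kari}, but has a simple criterion for linear ones \cite{ION}. To our knowledge, the possible invertibility sequences of general multilevel symbols have not been described.

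We give this description over $\Z$. The only restriction on the sequence is the computational one that comes from the definition: its terms are zero tests for determinants of matrices that can be written down in logarithmic space (Theorem~\ref{t:char}). The number of levels depends on the sequence, and cannot be bounded (Corollary~\ref{c:levels}). Over $\Fp$ we prove the analogous statement for boxes with one side fixed and the other sides large and equal (Theorem~\ref{t:fp}). We also show that three levels for boxes, and four levels for cubes, already lead to undecidable problems (Theorem~\ref{t:und}). Table~\ref{tab} compares these results with earlier ones.

\begin{table}[h]
\centering
\caption{Results on the invertibility of scalar banded Toeplitz matrices}
\label{tab}
\begin{tabular}{llll}
\hline
levels & entries & question & answer\\
\hline
$1$ & a field & first $n$ terms of the sequence & $5k^2n/2+kn$ operations \cite{WW}\\
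$1$ & $\Fp$ & form of the sequence & periodic \cite{Du,WWp}\\
any & $\Fp$ & a given box, certain Kronecker sums & eigenvalue criterion \cite{CSAS}\\
\hline
unbounded & $\Z$ & possible sets of singular cubes & unary $\CeL$ (Theorem~\ref{t:char})\\
unbounded & $\Fp$ & invertible boxes $(n,\dots,n,m)$, $m$ fixed, $n$ large & unary $\ModL$ (Theorem~\ref{t:fp})\\
$3$ & $\Z$ & are all boxes invertible? & undecidable (Theorem~\ref{t:und})\\
$4$ & $\Z$ & are all cubes invertible? & undecidable (Theorem~\ref{t:und})\\
$3$ & $\Fp$ & is some box with sides $\ge3$ invertible? & undecidable (Theorem~\ref{t:und})\\
\hline
\end{tabular}
\end{table}

The closest result in spirit is due to Jeandel and Vanier \cite{JV}: the sets of strong periods of multidimensional shifts of finite type are the unary NP sets. Their constructions use nonlinear local rules with many layers of states. A scalar Toeplitz matrix has no internal state, and applies the same steps at every point of the box. The main work is to overcome this. Theorem~\ref{t:main} shows that one additional level lets a scalar symbol imitate an arbitrary noncommutative polynomial in the shift matrices, with control of every length of the new side. We combine it with classical ideas: reading a position in a box as a tuple of counters \cite{BH,Har}, counting paths by determinants \cite{Val}, and encoding counter machines by piecewise affine maps \cite{Con,Min}.

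We recall the complexity classes \cite{AO,BDHM}. A function is in $\GapL$ if it is the number of accepting paths minus the number of rejecting paths of a nondeterministic Turing machine that runs in logarithmic space and polynomial time. A set $S$ of positive integers is a \emph{unary $\CeL$ set} if $S=\{n:g(1^n)=0\}$ for some $g\in\GapL$. It is a \emph{unary $\ModL$ set} if $S=\{n:g(1^n)\not\equiv0 \pmod p\}$ for some $g\in\GapL$. We use the following theorem of Damm, Toda, Valiant and Vinay; see \cite{AO,MV}.
\begin{itemize}
\item[(D)] If an integer matrix $A_n$ is computable from $1^n$ in logarithmic space, then $1^n\mapsto\det A_n$ is in $\GapL$.
\end{itemize}

Inequalities, minima and maxima of vectors are taken coordinatewise, and $\one=(1,\dots,1)$, $\two=(2,\dots,2)$. The unit vector at $q\in[\n]$ is $e_q$. Thus $T_{\n}(x^s)e_q$ is $e_{q+s}$ if $q+s\in[\n]$, and is zero otherwise. The spectral norm satisfies $\|T_{\n}(f)\|\le\|f\|_1=\sum_s|f_s|$. For a symbol in $(x,z)$ we write $T_{\n,\ell}$, where $\ell$ is the side belonging to $z$.

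Section~\ref{s2} proves the reduction theorem and then derives the characterizations and the undecidability results. Section~\ref{s3} lists the cases that remain open.

\section{Invertibility of multilevel banded Toeplitz matrices}\label{s2}

We first extend the definition of \cite{WW} to several levels and to all sizes.

\begin{definition}
The \textbf{invertibility sequence} of a symbol $f$ has $n$-th term $1$ if $\det T_n(f)\neq0$, and $0$ otherwise. Its set of zeros is $\Sing(f)=\{n\ge1:\det T_n(f)=0\}$.
\end{definition}

For integer symbols, invertibility therefore means invertibility over $\mathbb{Q}$. We shall compare Toeplitz matrices with a much larger class of matrices.

\begin{definition}
A $d$-level \textbf{shift polynomial} is a polynomial $W$ with integer coefficients in noncommuting letters $X_1,X_1^*,\dots,X_d,X_d^*$. The matrix $W(\n)$ is obtained by substituting $T_{\n}(x_i)$ for $X_i$ and $T_{\n}(x_i^{-1})$ for $X_i^*$. We write $W(n)$ for a cube, and put $\det W(\n)=1$ if some $n_i\le0$.
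\end{definition}

Shift polynomials can detect the boundary. In a coordinate with shift $X$ and side $n$, the matrices $1-XX^*$ and $1-X^*X$ project onto the positions $0$ and $n-1$. Hence
\begin{equation}\label{e:unit}
E_{i,j}=X^i(1-XX^*)(X^*)^j
\end{equation}
moves position $j$ to position $i$ and annihilates all other positions. It is zero if $i\ge n$ or $j\ge n$. All our results rest on the following theorem.

\begin{theorem}\label{t:main}
From a $d$-level shift polynomial $W$, $d\ge2$, and an integer $m_0$, one can compute an integer $m\ge m_0$ and $(d+1)$-level integer symbols $f^+(x,z)$ and $f^-(x,z)$ with the following properties.
\begin{itemize}
\item[(i)] For all $\n\ge\one$ and $\ell\ge1$, the matrix $T_{\n,\ell}(f^+)$ is singular if and only if $\ell=m$ and $\det W(\n-\two)=0$.
\item[(ii)] For all $\n\ge\two$, we have $\det T_{\n,m}(f^-)=\pm\bigl(\det W(\n-\two)\bigr)^2$, and $\det T_{\n,\ell}(f^-)=0$ for every $\ell\ne m$.
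\end{itemize}
\end{theorem}

The proof needs two lemmas. For a power series $F=\sum_jF_j(x)z^j$ with Laurent polynomial coefficients and a fixed $\n$, put $\widehat F=\sum_jT_{\n}(F_j)z^j$. The first lemma is the block form of the classical formula for Toeplitz--Hessenberg determinants. In both lemmas $d=0$ is allowed.

\begin{lemma}\label{l:hess}
Let $F$ be a polynomial in $z$ with $F_0=1$, and let $\widehat F^{-1}=\sum_jH_jz^j$. Then $\det T_{\n,\ell}(z^{-1}F)=\pm\det H_\ell$.
\end{lemma}

\begin{proof}
The matrix $T_{\n,\ell+1}(F)$ is block lower triangular with determinant $1$, and the lower left block of its inverse is $H_\ell$. Deleting its first block row and last block column leaves $T_{\n,\ell}(z^{-1}F)$. The claim is Jacobi's identity for complementary minors.
\end{proof}

The second lemma makes all long sections invertible without changing the short ones. Its estimate is an explicit case of the Baxter--Gohberg--Feldman stability theorem \cite{BG}. We prove it because the constants must be computable.

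\begin{lemma}\label{l:tail}
Let $m\ge1$, and let $F=1+\sum_{j=1}^mF_j(x)z^j$ have rational coefficients. One can compute a positive integer $\Lambda$ such that
\[
f=z^{-1}\Bigl(F-\sum_{j=m+1}^{2m+1}(\Lambda z)^j\Bigr)
\]
has the following properties for all $\n$: $T_{\n,\ell}(f)=T_{\n,\ell}(z^{-1}F)$ for $\ell\le m$, and $T_{\n,\ell}(f)$ is invertible for $\ell>m$.
\end{lemma}

\begin{proof}
The added terms of $f$ have $z$-exponent at least $m$, which gives the first property.

Let $Q(z)=1-z^{m+1}-\dots-z^{2m+1}$. Its positive zero $\rho$ is simple. It is the only zero in $|z|\le\rho$, because by the triangle inequality any such zero has modulus $\rho$ and has both $z^{m+1}$ and $z^{m+2}$ positive. Choose a rational $r>\rho$ such that $\rho$ is still the only zero in $|z|\le r$. Put $\lambda=r/\rho>1$ and $1/Q(rz)=\sum_kh_kz^k$, with $h_k=0$ for $k<0$. Every integer $k>m$ is a sum of integers from $[m+1,2m+1]$, so $h_k>0$ for $k>m$.

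Partial fractions give $h_k=c\lambda^k+\delta_k$ for all $k\in\Z$, where $c>0$ and $\delta_k$ decays geometrically as $k\to\pm\infty$. Therefore
\[
\Delta=\sum_{k\in\Z}|\delta_k|<\infty,\qquad C=\sup_k|h_k|\lambda^{-k}<\infty,\qquad \kappa=\inf_{k>m}h_k\lambda^{-k}>0.
\]
The partial fraction decomposition has algebraic coefficients, so upper bounds for $\Delta$ and $C$, and a positive lower bound for $\kappa$, can be computed.

Let $\ell>m$ and $A_\ell=T_\ell(z^{-1}Q(rz))$. Identify vectors with polynomials of degree less than $\ell$. Then $A_\ell u=v$ means $Q(rz)u\equiv u_0+zv\pmod{z^{\ell+1}}$. This gives $u_i=h_iu_0+\sum_jh_{i-1-j}v_j$ for $0\le i\le\ell$, and the condition $u_\ell=0$ determines $u_0$. So $A_\ell$ is invertible, and for $0\le i,j<\ell$,
\[
(A_\ell^{-1})_{ij}=h_{i-1-j}-\frac{h_ih_{\ell-1-j}}{h_\ell}
=\delta_{i-1-j}+\frac{c\lambda^{i-1-j}\delta_\ell-c\lambda^i\delta_{\ell-1-j}-\delta_ih_{\ell-1-j}}{h_\ell}.
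\]
The matrix $[\delta_{i-1-j}]$ has norm at most $\Delta$. Summing the absolute values of the last fraction over $i$ and $j$, we get
\[
\|A_\ell^{-1}\|\le K:=\Delta+\frac{\Delta}{\kappa}\Bigl(\frac{c}{(\lambda-1)^2}+\frac{c+C}{\lambda-1}\Bigr)\qquad(\ell>m).
\]

The substitution $z\mapsto rz/\Lambda$ in a symbol is a diagonal similarity of its matrices. Hence $T_{\n,\ell}(f)$ is similar to a nonzero multiple of
\[
I\otimes A_\ell+T_{\n,\ell}\bigl(z^{-1}(F(x,rz/\Lambda)-1)\bigr).
\]
For $\Lambda\ge r$ the second summand has norm at most $r\|F\|_1/\Lambda$. The sum is therefore invertible once $\Lambda>r\max(1,K\|F\|_1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
\textbf{Step 1: every word is a product of three Toeplitz matrices.}
A word $w$ in the letters $X_i,X_i^*$, read from right to left, describes a lattice path $0=q_0,q_1,\dots,q_t=s$ in $\Z^d$. Put
\[
s(w)=s,\qquad u(w)=-\min_jq_j,\qquad v(w)=\max_jq_j-s.
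\]
The vectors $u$, $v$ and $s+u+v$ are nonnegative. On any box, $w$ sends $e_q$ to $e_{q+s}$ if the path started at $q$ stays in the box, and to zero otherwise. The product
\begin{equation}\label{e:three}
T_{\n}(x^{-v-\one})\,T_{\n}(x^{s+u+v+\two})\,T_{\n}(x^{-u-\one})
\end{equation}
sends $e_q$ to $e_{q+s}$ if $q-u\ge\one$ and $q+s+v\le\n-\two$, and to zero otherwise. These inequalities say that the path stays in the interior box $\one+[\n-\two]$. So \eqref{e:three} equals $w(\n-\two)\oplus0$, where the first summand acts on the interior box and is absent if that box is empty.

Let $\tau$ reverse words, and extend it linearly. The path of $w^\tau$ consists of the points $s-q_j$, so reversal preserves $s$ and exchanges $u$ and $v$. Write $WW^\tau-1=\sum_wc_ww$. This polynomial is fixed by $\tau$, so $c_w=c_{w^\tau}$. Choose distinct nonnegative vectors $u_1,\dots,u_k$, $k\ge1$, that include $u(w)$ and $v(w)$ whenever $c_w\ne0$. Define
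\[
a_i=x^{-u_i-\one},\qquad b_{ij}=\sum_{w:\ v(w)=u_i,\ u(w)=u_j}c_w\,x^{s(w)+u_i+u_j+\two}.
\]
Then $b_{ij}=b_{ji}$, and by \eqref{e:three},
\begin{equation}\label{e:form}
I+\sum_{i,j=1}^kT_{\n}(a_i)T_{\n}(b_{ij})T_{\n}(a_j)=(WW^\tau)(\n-\two)\oplus I.
\end{equation}
Conjugation by the central reflection of a box turns each shift matrix into its transpose. So on every box $W^\tau$ is similar to the transpose of $W$. The determinant of \eqref{e:form} is thus $(\det W(\n-\two))^2$.

\textbf{Step 2: one more level produces the sum \eqref{e:form}.}
Choose $m\ge m_0$ with $m>4\cdot3^k$, and put
\[
U=1+\sum_{i=1}^ka_iz^{3^i},\qquad B=z^m+\sum_{i\le j}b_{ij}z^{m-3^i-3^j}.
\]
Let $R$ be the power series $U^{-1}$ truncated after $z^m$, and let $F=R-B$. We record its shape:
\begin{equation}\label{e:shape}
F-(1-z^m)\ \text{ is an integer combination of monomials } x^sz^j \text{ with } 1\le j\le m \text{ and either } s\le-\one \text{ or } s\ge\two.
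\end{equation}
The map $T_{\n}$ is multiplicative on polynomials in $x_1^{-1},\dots,x_d^{-1}$. Hence $\widehat R^{-1}\equiv\widehat U\pmod{z^{m+1}}$. All $z$-exponents of $B$ exceed $m/2$, so
\[
\sum_jH_jz^j:=\widehat F^{-1}\equiv\widehat U+\widehat U\widehat B\widehat U\pmod{z^{m+1}}.
\]
The degree of $U$ is less than $m$. By uniqueness of ternary expansions, two numbers from $\{0,3,3^2,\dots,3^k\}$ have sum $3^i+3^j$ only if they are $3^i$ and $3^j$ in some order. Since $b_{ij}=b_{ji}$, the coefficient $H_m$ is exactly the left side of \eqref{e:form}. Thus
\begin{equation}\label{e:Hm}
\det H_m=\bigl(\det W(\n-\two)\bigr)^2\qquad\text{for all }\n\ge\one.
\end{equation}

\textbf{Step 3: making all other lengths invertible.}
Let $\varepsilon=2^{-m-1}/\|F\|_1$, and let $G$ be the series
\[
(1+z)^{1-m}F\Bigl(x,\frac{\varepsilon z}{1+z}\Bigr)
\]
truncated after $z^m$. Then $G_0=1$ and
\[
\widehat G^{-1}\equiv\sum_{j=0}^m\varepsilon^jH_j\,z^j(1+z)^{m-1-j}\pmod{z^{m+1}}.
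\]
The terms with $j<m$ are polynomials of degree at most $m-1$, so the coefficient of $z^m$ is $\varepsilon^mH_m$. For $\ell<m$ the coefficient of $z^\ell$ is
\[
\binom{m-1}{\ell}I+\sum_{j=1}^{\ell}\binom{m-1-j}{\ell-j}\varepsilon^jH_j.
\]
The recurrence $H_j=-\sum_{i=1}^jT_{\n}(F_i)H_{j-i}$ gives $\|H_j\|\le\|F\|_1^j$. The last sum therefore has norm at most $2^{m-1}\sum_{j\ge1}2^{-(m+1)j}<1$, and the coefficient is invertible.

By Lemma~\ref{l:hess} and \eqref{e:Hm}, the symbol $z^{-1}G$ satisfies (i) for $\ell\le m$. Applying Lemma~\ref{l:tail} to $G$ and clearing denominators gives $f^+$.

\textbf{Step 4: making all other lengths singular.}
Put $L=2m-1$ and $y=x^{\one}z^L$. Choose $t_0\ge0$ such that all $x_1$-exponents of $Fy^{t_0+1}$ are at least $2$, and set
\[
f^-=z^{-1}F\sum_{t=-1}^{t_0}y^t.
\]
The $z$-exponents of $z^{-1}F$ lie in $[-1,m-1]$. Let $\n\ge\two$. There are three cases.
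\begin{itemize}
\item If $\ell=m$, the terms with $t\ne0$ have $z$-exponents of absolute value at least $m$ and do not enter the matrix. Lemma~\ref{l:hess} and \eqref{e:Hm} give the stated determinant.

\item If $\ell>L$, the box contains $q=(n_1-2,0,\dots,0)$ and $q'=q+(\one,L)$. The vector $T_{\n,\ell}(f^-)(e_q-e_{q'})$ lists the coefficients, inside the box, of
\[
x_1^{n_1-2}(1-y)f^-=x_1^{n_1-2}z^{-1}F\,(y^{-1}-y^{t_0+1}).
\]
Each monomial here has negative $z$-exponent or has $x_1$-exponent at least $n_1$. So two columns of the matrix are equal.

\item If $\ell\le L$ and $\ell\ne m$, then $m\nmid\ell$. Among the terms with $t\ge1$, only $x^{\one}z^{L-1}$ can enter the matrix. Together with \eqref{e:shape}, this shows that every monomial of $f^--z^{-1}(1-z^m)$ that enters the matrix has all its $x$-exponents negative or all positive. Take $q\in[\n]$ with first coordinate $0$ and second coordinate $n_2-1$. All these monomials annihilate the vectors $e_{(q,j)}$, $0\le j<\ell$. The span of these vectors is therefore invariant, and the matrix acts on it as $T_\ell(z^{-1}(1-z^m))$. This is singular by Lemma~\ref{l:hess}, since $z^\ell$ does not occur in $1/(1-z^m)$.
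\end{itemize}
This proves (ii).
\end{proof}

It remains to build computations out of shift polynomials. For the characterization we may use as many levels as we like.

\begin{lemma}\label{l:gap}
For every $g\in\GapL$ there is a shift polynomial $W$ with at least two levels such that $\det W(n)=-g(1^n)$ for all sufficiently large $n$.
\end{lemma}

\begin{proof}
We use the standard simulation of logarithmic space by heads or bounded counters \cite{Har}. For large $n$, it replaces the machine for $g$ on input $1^n$ by a fixed finite control with finitely many counters. The counters range over $\{0,\dots,n-1\}$, move by $\pm1$, and can be tested for $0$ and $n-1$. The binary work tape is stored in boundedly many blocks of $\lfloor\log_2n\rfloor$ bits, and further counters hold the head positions. Bits are read and changed by deterministic halving and doubling. Only the original choices are nondeterministic, so the numbers of accepting and rejecting paths are preserved. The running time stays polynomial.

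We let the machine start with zero counters, clear its counters before it accepts or rejects, and then stay in its final configuration by a single loop. Give each counter one level. Moves are shifts, and tests are the projections $1-XX^*$, $1-X^*X$ or their complements. So the transition matrix $N$ on configurations is a fixed matrix of shift polynomials, with rows and columns indexed by the control states. For every $t$ at least the running time,
\begin{equation}\label{e:count}
(N^t)_{\mathrm{acc},\mathrm{start}}-(N^t)_{\mathrm{rej},\mathrm{start}}=g(1^n).
\end{equation}

Next we remove all cycles, including unreachable ones, by adding a clock. On a new level with shift $X$ and two states, \emph{up} and \emph{down}, put
\[
J=\begin{bmatrix}X&0\\1-X^*X&X^*\end{bmatrix},\qquad K=\begin{bmatrix}0&1-XX^*\\0&0\end{bmatrix}.
\]
The matrix $J$ moves along a path through all $2n$ configurations, from $(0,\text{up})$ to $(0,\text{down})$. The matrix $K$ returns the last configuration to the first. On $c$ new levels, let
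\[
C=\sum_{i=1}^cK^{\otimes(i-1)}\otimes J\otimes I^{\otimes(c-i)}.
\]
This matrix adds one to a $c$-digit number in base $2n$ and annihilates the largest such number. Both the smallest and the largest number have all $c$ positions equal to zero. Fix $c$ such that $(2n)^c-1$ is at least the running time.

The matrix $\Gamma=N\otimes C$ is nilpotent. Let $\alpha$ be the unit column of the control state (start, all up). Let $\beta$ be the unit column of (acc, all down) minus that of (rej, all down). Let $P=\prod_i(1-X_iX_i^*)$ be the projection onto the origin in all levels used so far, and put
\[
M=\begin{bmatrix}I-\Gamma&\alpha P\\ \beta^{T}P&1-P\end{bmatrix}.
\]
In $(I-\Gamma)^{-1}=\sum_t\Gamma^t$, only the term $t=(2n)^c-1$ joins the first clock value to the last. By \eqref{e:count}, the Schur complement of $I-\Gamma$ in $M$ is $1-P-g(1^n)P$. Since $\det(I-\Gamma)=1$ and $P$ has rank one, $\det M(n)=-g(1^n)$.

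Finally, $M$ is an $r\times r$ matrix of shift polynomials for some fixed $r$. With the elements \eqref{e:unit} on one further level, put $W=1+\sum_{0\le i,j<r}(M-I)_{ij}E_{i,j}$. For $n\ge r$, the matrix $W(n)$ is $M(n)\oplus I$ up to the order of the basis.
\end{proof}

We can now identify all invertibility sequences over the integers.

\begin{theorem}\label{t:char}
A set $S$ of positive integers equals $\Sing(f)$ for some integer symbol $f$, in some number of variables, if and only if $S$ is a unary $\CeL$ set.
\end{theorem}

\begin{proof}
For fixed $f$, the matrix $T_n(f)$ is computable from $1^n$ in logarithmic space. So necessity follows from (D).

For sufficiency, let $S=\{n:g(1^n)=0\}$ with $g\in\GapL$. Lemma~\ref{l:gap}, applied to $1^n\mapsto g(1^{n+2})$, gives $W$ and $m_0$ such that
\begin{equation}\label{e:Wg}
\det W(n-2)=-g(1^n)\qquad(n\ge m_0).
\end{equation}
Take $m$ and $f^+$ from Theorem~\ref{t:main}, and put $\varphi(x,z_1,z_2)=f^+(x,z_1/z_2)$. In the last two coordinates, $\varphi$ only moves points along the antidiagonals of an $n\times n$ square. Up to the order of the basis, this gives
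\begin{equation}\label{e:diag}
T_n(\varphi)=\bigoplus_{|j|<n}T_{(n,\dots,n),\,n-|j|}(f^+).
\end{equation}
The length $m$ occurs here exactly when $n\ge m$. Hence $\Sing(\varphi)=S\cap[m,\infty)$.

For the remaining sizes take a new variable $z$. Let $F$ be the inverse of $1+\sum_{1\le\ell\le m,\ \ell\notin S}z^\ell$, truncated after $z^m$. Lemmas~\ref{l:hess} and~\ref{l:tail} with $d=0$ give an integer symbol $\psi(z)$ with $\Sing(\psi)=S\cap[1,m]$. Since $T_n(\varphi\psi)=T_n(\varphi)\otimes T_n(\psi)$, we have $\Sing(\varphi\psi)=S$.
\end{proof}

The construction of $f^+$ uses norm estimates, which have no counterpart over $\Fp$. The identities for $f^-$ can be reduced modulo $p$, and they give the following result on linear cellular automata.

\begin{theorem}\label{t:fp}
Let $p$ be a prime. A set $S$ is a unary $\ModL$ set if and only if there are a symbol $f$ over $\Fp$, in some number of variables, and an integer $m\ge1$ such that, for all sufficiently large $n$,
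\[
T_{(n,\dots,n),m}(f)\text{ is invertible}\iff n\in S.
\]
\end{theorem}

\begin{proof}
Given $f$ and $m$, lift $f$ to $\Z$ and apply (D). Changing finitely many values keeps a function in $\GapL$, so $S$ is a unary $\ModL$ set. Conversely, let $S=\{n:g(1^n)\not\equiv0\pmod p\}$ and choose $W$ as in \eqref{e:Wg}. Theorem~\ref{t:main}(ii) gives $\det T_{(n,\dots,n),m}(f^-)=\pm g(1^n)^2$ for large $n$. Reduce $f^-$ modulo $p$.
\end{proof}

\begin{corollary}\label{c:pspace}
Every set of positive integers that is decidable in space linear in the binary length is $\Sing(f)$ for some integer symbol $f$. This includes the primes, the squares and the powers of two. There is a fixed integer symbol $f$ for which deciding the invertibility of $T_n(f)$, with $n$ in binary, is PSPACE-complete. For each prime $p$, the same completeness holds for $T_{(n,\dots,n),m}(f)$ with a fixed symbol $f$ over $\Fp$ and a fixed $m$.
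\end{corollary}

\begin{proof}
In unary, such a set is decidable in logarithmic space, so it belongs to both classes. Theorems~\ref{t:char} and~\ref{t:fp} apply. For hardness, take the set of integers with binary expansion $1w$, where $w$ encodes a true quantified Boolean formula. This set is PSPACE-complete and decidable in linear space. For membership in PSPACE, a determinant of order $N$ with bounded integer entries is computable in space $O(\log^2N)$, by the circuits of \cite{Ber}. Here $N=n^{O(1)}$, and entries can be recomputed when they are needed.
\end{proof}

\begin{corollary}\label{c:levels}
For every $d$, some integer symbol has an invertibility sequence that is not the sequence of any integer symbol with at most $d$ levels.
\end{corollary}

\begin{proof}
We use delayed diagonalization, following \v{Z}\'ak \cite{Zak}. Unused variables do not change $\Sing(f)$, so it suffices to consider an effective list $f_1,f_2,\dots$ of the integer symbols in $d$ variables.

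Consider a Turing machine that works in stages. Let $t_i$ be the number of tape cells it has visited by the end of stage $i$, and let $N_i=2^{t_i}$. Stage $0$ writes $f_1$. Stage $i\ge1$ decides whether $N_{i-1}+1\in\Sing(f_i)$, records the answer, writes $f_{i+1}$, and visits at least one new cell. Define a set $S$ of integers greater than $N_0$ by
\[
n\in S\iff n+1\in\Sing(f_i)\quad(N_{i-1}<n<N_i),\qquad\quad N_i\in S\iff N_{i-1}+1\notin\Sing(f_i).
\]
On input $1^n$, run the machine until it would use more than $\log_2n$ cells. This completes exactly the stages with $N_i\le n$. We then either know whether $n\in S$, or have on the tape the symbol $f_i$ with $N_{i-1}<n<N_i$. In the first case we output the matrix $[0]$ or $[1]$, and in the second case $T_{n+1}(f_i)$. This takes logarithmic space, and the output is singular exactly when $n\in S$. By (D) and Theorem~\ref{t:char}, $S=\Sing(f)$ for some integer symbol $f$.

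If $S=\Sing(f_i)$, the first rule gives $N_{i-1}+1\in S\iff N_i\in S$. This contradicts the second rule.
\end{proof}

We turn to undecidability with few levels. Storing the control state on its own level, as in Lemma~\ref{l:gap}, would cost one level too many. Instead we encode a whole configuration by a point on the bottom side of a rectangle. One step of the machine is a trip to the left side and back along a different slope.

\begin{lemma}\label{l:halt}
From a deterministic two-counter machine one can compute two-level shift polynomials $W_0$ and $W_1$ such that
\[
\det W_0(\n)=1-\chi(\n),\qquad \det W_1(\n)=-\chi(\n)\qquad(\n\ge\one),
\]
where $\chi(\n)\in\{0,1\}$. If the machine halts from zero counters, then $\chi(\n)=1$ whenever $n_1$ and $n_2$ are both large enough. Otherwise $\chi$ is identically zero.
\end{lemma}

\begin{proof}
We first replace the machine by a piecewise affine map, in the manner of \cite{Con,Min}. Number the states $1,\dots,s-1$, with $1$ initial, and put $k=6s$. Encode state $i$ with counters $(a,b)$ at time $t$ by
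\[
\xi=s(v-1)+i,\qquad v=2^a3^b7^t.
\]
Write $\xi=kj+r$ with $0\le r<k$. Then $r=s(v_0-1)+i$ and $v=6j+v_0$, where $1\le v_0\le6$. The remainder $r$ thus determines the state and both zero tests.

Let $\mathcal R=\{r:0\le r<k,\ s\nmid r\}$. If $r\in\mathcal R$ belongs to a nonhalting state, it determines the next state $i'$ and a factor $\mu\in\{1,2,3,\frac12,\frac13\}$ such that $v$ becomes $7\mu v$. Here $\mu v_0$ is a positive integer. Put
\[
a_r=7\mu k,\qquad c_r=s(7\mu v_0-1)+i'.
\]
Both are integers greater than $k$. If $r$ belongs to the halting state, put $a_r=0$ and $c_r=k$. Define $\gamma(kj+r)=a_rj+c_r$ for $j\ge0$ and $r\in\mathcal R$. This map performs one step of the machine on nonhalting codes. Wherever it is defined, either $\gamma(\xi)=k$ or $\gamma(\xi)>\max(\xi,k)$. It is undefined at $0$ and at $k$. The orbit of $1$ reaches $k$ if and only if the machine halts.

Let $X$ and $Y$ be the horizontal and vertical shifts, and let $E_{i,j}$ be the horizontal elements \eqref{e:unit}. Let $P=1-YY^*$, the projection onto the bottom row. With $r$ and $r'$ ranging over $\mathcal R$, put
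\[
A=1-(X^*)^kY^2,\qquad B_r=1-X^{a_r}(Y^*)^2,\qquad B=\prod_rB_r,\qquad V=\sum_r\Bigl(\prod_{r'\ne r}B_{r'}\Bigr)E_{c_r,r}Y^*.
\]
For $\eta\in\{0,1\}$ define
\[
D=A(1-V)B,\qquad E=E_{1,0}+E_{0,k}+\eta E_{0,0},\qquad W_\eta=D(1-EP)-YP.
\]

Evaluate these on any box $[\n]$. The matrices $A$ and $B_r$ are unipotent, and the $B_r$ commute. The matrix $V$ annihilates all points with first coordinate at least $k$, and its image is supported on such points. Hence $V^2=0$, $\det D=1$, and
\begin{equation}\label{e:Dinv}
D^{-1}=B^{-1}A^{-1}+\sum_rB_r^{-1}E_{c_r,r}Y^*A^{-1}.
\end{equation}

We compute $G=PD^{-1}Y$ on the bottom row. Let $\xi=kj+r<n_1$ with $0\le r<k$. Then $A^{-1}Ye_{(\xi,0)}$ is the sum of the vectors $e_{(\xi-kt,\,2t+1)}$, $t\ge0$, that lie in the box. These have odd height, and $B^{-1}$ preserves the parity of the height. So the first term of \eqref{e:Dinv} contributes nothing to $G$. The other terms see only the point $(r,2j+1)$, and only if $r\in\mathcal R$. It is moved to $(c_r,2j)$. From there $B_r^{-1}$ produces the points $(c_r+a_rt,\,2j-2t)$, and the one on the bottom row is $(\gamma(\xi),0)$. Thus
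\[
Ge_{(\xi,0)}=\begin{cases}e_{(\gamma(\xi),0)}&\text{if } r\in\mathcal R,\ 2j+1<n_2 \text{ and } \gamma(\xi)<n_1,\\ 0&\text{otherwise.}\end{cases}
\]
Since $D^{-1}W_\eta=1-(E+D^{-1}Y)P$, the determinant of $W_\eta$ equals that of $1-E-G$ on the bottom row.

For $\eta=0$, the matrix $E+G$ is the adjacency matrix of a directed graph on $\{0,\dots,n_1-1\}$. Its arcs are $0\to1$, $k\to0$ and $\xi\to\gamma(\xi)$, each present when the box permits it. Every vertex has at most one outgoing arc, and every arc that does not increase the vertex ends at $k$ or at $0$. So every cycle passes through $0$, and there is at most one cycle. Let $\chi(\n)$ be the number of cycles. Expanding the determinant over permutations gives $\det W_0=1-\chi$.

Taking $\eta=1$ subtracts the minor obtained by deleting the vertex $0$. That minor is $1$, because the remaining graph is acyclic. Hence $\det W_1=-\chi$. Finally, a cycle exists exactly when the orbit of $1$ reaches $k$ and the box permits the finitely many arcs involved.
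\end{proof}

\begin{theorem}\label{t:und}
Each of the following problems is undecidable.
\begin{itemize}
\item[(a)] Given a three-level integer symbol $f$, is $T_{\n}(f)$ invertible for every box $[\n]$?
\item[(b)] Given a four-level integer symbol, does its invertibility sequence consist only of ones?
\item[(c)] For any fixed prime $p$: given a three-dimensional linear cellular automaton with state set $\Fp$, is it reversible with null boundary on some box whose sides are all at least $3$?
\end{itemize}
\end{theorem}

\begin{proof}
It is undecidable whether a two-counter machine halts from zero counters \cite{Min}. Given such a machine, compute $W_0$ and $W_1$ by Lemma~\ref{l:halt}.

Apply Theorem~\ref{t:main}(i) to $W_0$. The three-level symbol $f^+$ is singular on some box if and only if the machine halts. This proves (a). If the machine halts, then $f^+$ is singular on $(n,n,m)$ for all large $n$. So by \eqref{e:diag}, the symbol $f^+(x_1,x_2,z_1/z_2)$ is singular on some cube if and only if the machine halts. This proves (b).

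Apply Theorem~\ref{t:main}(ii) to $W_1$, with $m_0=3$. For $n_1,n_2\ge3$, the determinant of $T_{(n_1,n_2),\ell}(f^-)$ is $\pm\chi(n_1-2,n_2-2)$ if $\ell=m$, and is zero otherwise. Reducing modulo $p$ proves (c).
\end{proof}

In particular, no computable function of a four-level integer symbol bounds its first singular size, when such a size exists.

\section{Conclusion}\label{s3}

With one level, invertibility sequences over $\Z$ and $\Fp$ are eventually periodic. With an unrestricted number of levels, their zero sets over $\Z$ are exactly the unary $\CeL$ sets. Over $\Fp$, boxes with one fixed side give exactly the unary $\ModL$ sets, up to finitely many sizes. Undecidability is already present with three levels for boxes, and with four levels for integer symbols on cubes.

We have not settled decidability for two levels on boxes, or for two and three levels on cubes. We also have not characterized the sequences that occur on cubes over a finite field, where the norm estimates behind $f^+$ are unavailable. The symbols constructed here have large bandwidth, so efficient criteria for particular small neighborhoods, such as those of \cite{CSAS}, remain possible.

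\end{document}
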